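\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\fs}[1]{\mathsf{#1}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\nat}{\mathbf{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ovf}{\fs{overflow}}
\newcommand{\subst}{\varsigma}
\newcommand{\parto}{\rightrightarrows}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{ville}{Ville's Inequality}
\newtheorem*{huetlevy}{Theorem of Huet and L\'evy}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Balancedness and Productivity by Random Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
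Outermost rewriting of a productive stream specification may fail to
produce anything, unless it is balanced: no redex may be ignored forever.
We show that in every finite first-order TRS, choosing an outermost redex
uniformly at random gives a balanced reduction with probability one. The
same holds if the choice is among all redexes. If the TRS is also
orthogonal, both strategies almost surely reach the normal form whenever
there is one. We determine exactly which non-decreasing weights on the depth
of a redex preserve these properties, and show that for finite orthogonal
TRSs the worst-case cost of the two uniform strategies is exponential and
doubly exponential, respectively. In the $\lambda$-calculus both strategies
can miss the normal form with probability arbitrarily close to one, which
answers a question of Dal Lago and Vanoni.
\end{abstract}

\section{Introduction}

A stream is an infinite sequence of data elements. Writing $u : t$ for the
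stream with first element $u$ and remainder $t$, one can specify streams by
a term rewrite system (TRS), for instance
\[
\fs{ones} \to 1 : \fs{ones}, \qquad
\fs{c} \to \fs{zip}(\fs{ones},\fs{c}), \qquad
\fs{zip}(x:\sigma,\tau) \to x : \fs{zip}(\tau,\sigma).
\]
The term $\fs{c}$ is \emph{productive}: for every $n$ it rewrites to a term
$u_1 : \cdots : u_n : t$. Not every reduction finds these elements, even if
it only contracts outermost redexes. The reduction
\[
\fs{c} \to \fs{zip}(\fs{ones},\fs{c})
\to \fs{zip}(\fs{ones},\fs{zip}(\fs{ones},\fs{c})) \to \cdots
\]
is outermost, but it produces nothing, since it ignores the first
$\fs{ones}$ forever. Zantema and Raffelsieper~\cite{ZR09} call an outermost
reduction \emph{balanced} if no redex is treated like this. They prove that
all outermost reductions are balanced if the specification has no data rules
and no symbol with two stream arguments, and that neither restriction can be
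dropped.

Beyond this special case unbalanced reductions exist, but they may be rare.
We ask whether balancedness comes for free \emph{with probability one}, if
in every step the redex is drawn uniformly at random.

For the above example the answer is easy. Its rules do not duplicate
variables, so after $n$ steps there are $O(n)$ redexes. A waiting outermost
redex is then chosen with probability at least of order $1/n$, and the
harmonic series diverges. This argument breaks down for a rule like
\[
\fs{f}(\sigma,\tau) \to 0 : \fs{f}(\fs{f}(\sigma,\tau),\fs{f}(\sigma,\tau)),
\]
by which $n$ steps can create $2^n$ redexes. If a random reduction had
only $n^{1.01}$ redexes to choose from in step $n$, then a waiting redex
would already be ignored forever with positive probability.

Our main result implies that this never happens. In every finite first-order
TRS the uniformly random outermost reduction is almost surely balanced. The
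same holds if the redex is drawn from \emph{all} redexes. In a finite
orthogonal TRS, such as combinatory logic, both strategies almost surely
reach the normal form if there is one, and for a finite stream specification
they almost surely compute every element of a productive term. More
generally, let a redex at depth $d$ be drawn with probability proportional
to $w(d)$, for a positive non-decreasing function $w$. Then balancedness and
normalization are guaranteed if and only if
\[
\sum_{d} \frac{1}{w(d)} = \infty \quad\text{(outermost redexes)},
\qquad\qquad
\sum_{d} \frac{1}{d\,w(d)} = \infty \quad\text{(all redexes)}.
\]

We also determine the cost of the uniform choice in finite orthogonal TRSs.
Measured in the size of the start term plus the length of its lazy
(external) reduction, the number of steps is with high probability at most
exponential for outermost redexes, and at most doubly exponential for all
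redexes. Both orders of growth occur. Finally, first-order rewriting is
essential: there are $\lambda$-terms two steps away from their normal form
for which both uniform strategies run forever with probability as close to
one as desired.

The closest earlier work is by Dal Lago and Vanoni~\cite{DV20}, on the
$\lambda$-calculus. They obtain normalization in finite expected time for a
strategy that gives the leftmost-outermost redex a fixed positive
probability. For the uniform strategy they show that the expected time can
be infinite, and they leave open whether it normalizes almost surely. Our
last result answers this negatively. That outermost-fair reductions are
normalizing in orthogonal TRSs goes back to O'Donnell~\cite{OD77}, and such
fairness is a standard assumption in work on
productivity~\cite{EGH09,R11}. Jaeger~\cite{J09} characterizes the fairness
of abstract probabilistic systems by a divergence condition on their
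transition probabilities. Our task is to prove a condition of this kind for
term rewriting, and we know of no earlier result doing so for duplicating
rules. In probabilistic term rewriting as in~\cite{ADY18} the right-hand
side is random and the choice of redex is not, which is a different problem.

\section{The Main Result}

We use the standard notions of term rewriting~\cite{Terese}. Terms are
finite and first-order. In a rule $\ell \to r$ the term $\ell$ is not a
variable and contains all variables of $r$. We write $\Pos(t)$ for the set
of positions of $t$, $|t|$ for its cardinality, $\epsilon$ for the root
position, and $|p|$ for the length, or \emph{depth}, of a position $p$. If
$p$ is a prefix of $q$ we write $p \le q$, and two positions are
\emph{independent} if neither is a prefix of the other. A step contracting a
redex at $p$ is written $t \to_p t'$. A redex at $p$ is \emph{outermost} if
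there is no redex at a position $q < p$.

We consider two strategies. For the \emph{outermost} strategy the
\emph{enabled} positions of a term are those of its outermost redexes. For
the \emph{full} strategy the positions of all redexes are enabled.

\begin{definition}
\label{def:random}
A \emph{weight} is a non-decreasing function $w : \nat \to (0,\infty)$.
Given a TRS and one of the two strategies, the \emph{$w$-random reduction}
\[ t = t_0 \to_{p_0} t_1 \to_{p_1} t_2 \to_{p_2} \cdots \]
of $t$ is obtained as follows. If $t_n$ is a normal form, it stops.
Otherwise let $W_n$ be the sum of $w(|p|)$ over the enabled positions $p$ of
$t_n$, and choose each such $p$ as $p_n$ with probability $w(|p|)/W_n$. If
several rules apply at $p_n$, then one is selected by an arbitrary fixed
function of $p_n$ and the reduction so far. The length of the reduction is
denoted $N \in \nat \cup \{\infty\}$. For $w = 1$ the reduction is called
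\emph{uniform}.
\end{definition}

\begin{definition}
\label{def:balanced}
An infinite reduction $t_0 \to_{p_0} t_1 \to_{p_1} \cdots$ \emph{ignores} a
position $q$ if, for all sufficiently large $n$, the term $t_n$ has a redex
at $q$ and $p_n \not\le q$. A reduction is \emph{balanced} if it ends in a
normal form, or is infinite and ignores no position.
\end{definition}

In~\cite{ZR09} an infinite outermost reduction is called balanced if for
every redex of $t_i$ at a position $q$ there is $j \ge i$ with $p_j \le q$.
For outermost reductions this agrees with Definition~\ref{def:balanced}.
Indeed, an outermost step cannot be strictly below a redex. So if there is
no such $j$, then all later steps are independent of $q$, and $q$ is
ignored. The converse is immediate.

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Fix a weight $w$ and one of the two strategies. For $d \ge 1$ let
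\[
H(d) = \begin{cases}
w(d) & \text{for the outermost strategy,}\\
d\,w(d) & \text{for the full strategy.}
\end{cases}
\]
Then the following are equivalent.
\begin{enumerate}
\item[(1)] $\sum_{d \ge 1} 1/H(d) = \infty$.
\item[(2)] In every finite TRS, the $w$-random reduction of every term is
almost surely balanced.
\item[(3)] In every finite orthogonal TRS, the $w$-random reduction of every
term having a normal form almost surely reaches that normal form.
\end{enumerate}
In particular, (2) and (3) hold for both uniform reductions.
\end{theorem}

For example, the outermost strategy tolerates the weight $d+1$ but not
$(d+1)^{1.01}$, and the full strategy tolerates $\ln(d+2)$ but not
$(\ln(d+2))^{1.01}$. We prove the theorem in Sections~\ref{sec:suff}
and~\ref{sec:nec}.

First we derive its consequences for stream specifications in the sense
of~\cite[Definition~1]{ZR09}, of which we need the following properties.
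Such a specification is an orthogonal TRS $R = R_d \cup R_s$ with a data
sort and a stream sort, in which `$:$' is not the root of a left-hand side.
Data symbols have only data arguments, and the data rules $R_d$ are
terminating; $D$ is the set of ground data normal forms. A term with a
stream symbol other than `$:$' at the root is a redex if its data arguments
are in $D$ and its stream arguments have the shape $u : t$ with $u \in D$.
Below, $\fs{top}$ and $\ovf$ are fresh symbols.

\begin{corollary}
\label{cor:streams}
Let $R$ be a finite stream specification, and fix one of the two strategies.
\begin{enumerate}
\item[(a)] A ground stream term $t$ is productive if and only if almost
surely its uniform reduction contains, for every $n$, a term
$u_1 : \cdots : u_n : t'$ with $u_1,\ldots,u_n \in D$.
\item[(b)] All ground stream terms are productive if and only if, for every
ground stream term $t$, the uniform reduction of $\fs{top}(t)$ in
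$R \cup \{\fs{top}(x:\sigma) \to \ovf\}$ is almost surely finite.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) only the direction from left to right needs proof. Fix $n$. Since
$R_d$ is terminating, we have $t \to^* u_1 : \cdots : u_n : t'$ with all
$u_i \in D$. Add the rule $\fs{top}(u_1 : \cdots : u_n : \sigma) \to \ovf$.
Every proper non-variable subterm of its left-hand side has root `$:$' or is
a ground normal form, so the TRS remains orthogonal. By
Theorem~\ref{thm:main} the uniform reduction of $\fs{top}(t)$ almost surely
reaches $\ovf$. Until the new rule becomes applicable, this is the uniform
reduction of $t$, carried out below $\fs{top}$. So the latter almost surely
reaches the required shape. Now intersect these events over all $n$.

In (b), if $t$ is productive, then $\fs{top}(t)$ has the normal form $\ovf$
and Theorem~\ref{thm:main} applies. For the converse, note that no ground
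stream term is a normal form: a minimal subterm of stream sort has only data
arguments, so it is a redex or has a reducible argument. Hence a reduction
of $\fs{top}(t)$ to normal form uses the new rule, and $t \to^* u : t'$.
Repeating this for $t'$ shows that $t$ is productive.
\end{proof}

The symbol $\fs{top}$ confines the overflow rule to the root. In~\cite{ZR09}
the rule $x : \sigma \to \ovf$ is used instead, but this rule may destroy an
element that is still needed. Consider
\[
\fs{d} \to 1 : \fs{d}, \qquad
\fs{c} \to \fs{g}(\fs{d},\fs{d},\fs{c}), \qquad
\fs{g}(x:\sigma,\,y:\tau,\,\rho) \to x : \rho .
\]
We have $\fs{c} \to^* 1 : \fs{c}$. By structural induction every ground
stream term rewrites to a term with root `$:$', so all of them are
productive. With the rule $x : \sigma \to \ovf$ there is the outermost
reduction
\[
\fs{c} \to \fs{g}(\fs{d},\fs{d},\fs{c})
\to^2 \fs{g}(\ovf,\fs{d},\fs{c})
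\to^2 \fs{g}(\ovf,\ovf,\fs{c}),
\]
and repeating it on the new $\fs{c}$ gives an infinite balanced outermost
reduction. So the implication from productivity to balanced outermost
termination in~\cite[Theorem~4]{ZR09} does not hold as stated. Our proofs do
not use that theorem.

\section{Sufficiency}
\label{sec:suff}

In this section we prove that (1) implies (2) and (3). Fix a finite TRS, a
strategy, a weight and a start term. Let $\FF_n$ be the $\sigma$-algebra
generated by the first $n$ steps of the random reduction. For $n \ge N$ we
put $t_n = t_N$, and read every fraction with denominator $W_n$ as $0$. The
central quantity is
\[ T_n = \sum_{i<n} \frac{1}{W_i}. \]
We will show that under (1) it almost surely diverges on infinite
reductions. In the language of continuous-time Markov chains this says that
rewriting does not explode, and as usual in that theory we use a Lyapunov
function. The only probabilistic tool we need is the following standard one.

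\begin{ville}
If $(Z_n)$ is a non-negative supermartingale with constant $Z_0 > 0$, then
$\PP(\sup_n Z_n > Z_0/\delta) \le \delta$ for all $\delta > 0$. In
particular, $\sup_n Z_n$ is almost surely finite.
\end{ville}

We measure a term by
\[ V(t) = \sum_{q \in \Pos(t)} 2^{|q|}. \]
This number bounds the size of $t$, and its binary logarithm bounds the
depth. Fix $b \ge 1$ such that $V(r) \le b$ for all right-hand sides $r$.
The first lemma says that a step adds at most $b$ times the part of $V$ that
lies inside the redex.

\begin{lemma}
\label{lem:step}
If $t \to_p t'$, then
$V(t') \le V(t) + b \sum_{q \in \Pos(t),\, q \ge p} 2^{|q|}$.
\end{lemma}

\begin{proof}
Let $t|_p = \ell\subst$ and $t' = t[r\subst]_p$. A non-variable position $q$
of $r$ contributes $2^{|q|}$ to $V(r\subst)$, and an occurrence of a
variable $x$ at $q$ contributes $2^{|q|}V(x\subst)$. As $x\subst$ is a
subterm of $\ell\subst$, both are at most $2^{|q|}V(\ell\subst)$. Hence
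$V(r\subst) \le b\,V(\ell\subst)$, and
\[
V(t') \le V(t) + 2^{|p|}V(r\subst) \le V(t) + b\,2^{|p|}V(t|_p).
\]
Here $2^{|p|}V(t|_p)$ is the sum in the statement.
\end{proof}

So a position is only charged for steps on the path from the root to it.
Let $B_n$ be the largest total weight on such a path in $t_n$, that is,
\[
B_n = \max_{q \in \Pos(t_n)} \;
\sum_{p \le q,\ p \text{ enabled}} w(|p|).
\]

\begin{lemma}
\label{lem:mart}
The sequence $M_n = V(t_n)\exp\bigl(-b\sum_{i<n} B_i/W_i\bigr)$ is a
non-negative supermartingale.
\end{lemma}

\begin{proof}
Each $M_n$ takes finitely many values, and $M_{n+1} = M_n$ if $n \ge N$. If
$n < N$, then Lemma~\ref{lem:step} and an exchange of summations give
\begin{align*}
\EE[V(t_{n+1}) \mid \FF_n]
&\le V(t_n) + \frac{b}{W_n}\sum_{p \text{ enabled}} w(|p|)
   \sum_{q \in \Pos(t_n),\ q \ge p} 2^{|q|} \\
&= V(t_n) + \frac{b}{W_n}\sum_{q \in \Pos(t_n)} 2^{|q|}
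   \sum_{p \le q,\ p \text{ enabled}} w(|p|) \\
&\le V(t_n)\Bigl(1 + \frac{bB_n}{W_n}\Bigr)
 \;\le\; V(t_n)\,e^{bB_n/W_n}. \qedhere
\end{align*}
\end{proof}

Thus the weight on a path controls the growth of $\log V$. In turn $\log V$
bounds the length of a path, and thereby its weight. The next lemma combines
these two facts. Put
\[
\kappa = \frac{b}{\ln 2}, \qquad
A = 1 + \log_2 \sup_n M_n, \qquad
y_n = A + \kappa \sum_{i<n} \frac{B_i}{W_i}.
\]
We have $A \ge 1$ since $M_0 \ge 1$, and $A$ is almost surely finite by
Ville's Inequality.

\begin{lemma}
\label{lem:growth}
For every outcome with $A < \infty$ and every $n$,
\[
|t_n| \le V(t_n) \le 2^{y_n - 1}
\qquad\text{and}\qquad
\int_A^{y_n} \frac{dy}{H(\lfloor y \rfloor)} \le \kappa\,T_n .
\]
\end{lemma}

\begin{proof}
The bound on $V(t_n)$ restates $M_n \le 2^{A-1}$. It implies
$|q| + 1 \le \lfloor y_n \rfloor$ for all $q \in \Pos(t_n)$. Such a $q$ has
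$|q|+1$ prefixes, each of weight at most $w(\lfloor y_n \rfloor)$, and for
the outermost strategy at most one of them is enabled. So
$B_n \le H(\lfloor y_n \rfloor)$ for both strategies. Since $H$ is
non-decreasing, we get for all $i$
\[
\int_{y_i}^{y_{i+1}} \frac{dy}{H(\lfloor y \rfloor)}
\le \frac{y_{i+1} - y_i}{H(\lfloor y_i \rfloor)}
= \frac{B_i}{H(\lfloor y_i \rfloor)} \cdot \frac{\kappa}{W_i}
\le \frac{\kappa}{W_i}.
\]
Summing over $i < n$ proves the lemma.
\end{proof}

\begin{proposition}
\label{prop:diverge}
If $\sum_d 1/H(d) = \infty$, then almost surely $N < \infty$ or
$T_n \to \infty$.
\end{proposition}

\begin{proof}
Let $A$ be finite and $(T_n)$ be bounded. The integral of
$1/H(\lfloor y \rfloor)$ over $[A,\infty)$ diverges, so by
Lemma~\ref{lem:growth} the $y_n$ are bounded by some $y$. Then
$W_n \le 2^{y} w(\lfloor y \rfloor)$ for all $n < N$. So every step
increases $T_n$ by at least a fixed positive amount, and $N$ is finite.
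\end{proof}

To conclude that a waiting redex is chosen, we use a quantitative form of
the conditional Borel--Cantelli lemma. This is standard; we include the
short proof.

\begin{lemma}
\label{lem:wait}
Let $E_n \in \FF_{n+1}$, and let $\gamma_n \ge 0$ be $\FF_n$-measurable with
$\PP(E_n \mid \FF_n) \ge \gamma_n$. Let $S_n$ be the number of $i < n$ for
which $E_i$ occurs. Then for $0 < \delta < 1$, with probability at least
$1 - \delta$,
\[ \sum_{i<n}\gamma_i \le 2S_n + 2\ln(1/\delta) \quad\text{for all } n. \]
In particular, the probability that $(S_n)$ is bounded and
$\sum_i \gamma_i = \infty$ is zero.
\end{lemma}

\begin{proof}
We have $\EE[2^{S_n - S_{n+1}} \mid \FF_n] \le 1 - \gamma_n/2 \le
e^{-\gamma_n/2}$. Hence $Z_n = 2^{-S_n}\exp(\frac12\sum_{i<n}\gamma_i)$ is a
supermartingale with $Z_0 = 1$. Apply Ville's Inequality and take
logarithms.
\end{proof}

\begin{proof}[Proof of (1) $\Rightarrow$ (2) of Theorem~\ref{thm:main}]
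Fix a position $q$. Let $E_n$ be the event that $n < N$ and $p_n \le q$. Put
$\gamma_n = w(0)/W_n$ if $t_n$ has a redex at $q$, and $\gamma_n = 0$
otherwise. In the first case some prefix of $q$ is enabled, so
$\PP(E_n \mid \FF_n) \ge \gamma_n$. If the reduction ignores $q$, then
$(S_n)$ is bounded, while $\sum_i \gamma_i = \infty$ almost surely by
Proposition~\ref{prop:diverge}. By Lemma~\ref{lem:wait} this has probability
zero. Since there are only countably many positions, (2) follows.
\end{proof}

Now (3) could be derived from (2) by O'Donnell's theorem. We use external
redexes instead, since they will also give bounds on $N$. In the rest of
this section the TRS is orthogonal.

A redex of $t$ at $p$ is \emph{external} if there is no reduction
$t \to^* t'$, possibly empty, that has no step at a position $\le p$ and for
which $t'$ has a redex at a position $< p$. An external redex is outermost.
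After a step at any other position there is still a redex at $p$, by
orthogonality, and it is still external. It is therefore \emph{needed}:
every reduction of $t$ to normal form contracts a residual of it. We use the
following result from~\cite{HL91}; see also~\cite[Section~9.2]{Terese}.

\begin{huetlevy}
In an orthogonal TRS every term that is not a normal form has an external
redex. A term that has a normal form admits no infinite reduction
contracting only needed redexes.
\end{huetlevy}

So if $t$ has a normal form, it can be reached by external steps. Let
$\mu(t)$ be the least number of external steps doing so. The next lemma is
known from the theory of random descent~\cite{vO07,vOT16}, and we prove it
in the form we need. We write $t \parto_U t'$ if $t'$ is obtained by
contracting the redexes at a set $U$ of pairwise independent positions.

\begin{lemma}
\label{lem:external}
If $t$ has a normal form and $t \parto_U t'$, then $\mu(t') \le \mu(t)$. The
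inequality is strict if $U$ contains the position of an external redex.
\end{lemma}

\begin{proof}
By confluence $t'$ has a normal form too. We use induction on $\mu(t)$. If
$\mu(t) = 0$, then $U$ is empty. Otherwise take an external step
$t \to_p t_1$ with $\mu(t_1) = \mu(t) - 1$.

If $p \in U$, then $t_1 \parto_{U \setminus \{p\}} t'$, and the induction
hypothesis gives $\mu(t') \le \mu(t_1) < \mu(t)$.

If $p \notin U$, then every element of $U$ is below $p$ or independent of
$p$, and there is an external step $t' \to_p t_1'$. By the Parallel Moves
Lemma we have $t_1 \parto_{U'} t_1'$, where $U'$ contains all elements of
$U$ that are independent of $p$. Hence
\[ \mu(t') \le 1 + \mu(t_1') \le 1 + \mu(t_1) = \mu(t). \]
If some $q \in U$ is external in $t$, then $q$ and $p$ are distinct
outermost positions, so they are independent. Then $q \in U'$ and $q$ is
external in $t_1$, so the second inequality is strict.
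\end{proof}

\begin{proof}[Proof of (1) $\Rightarrow$ (3) of Theorem~\ref{thm:main}]
Let $t$ have a normal form, and let $E_n$ be the event that $n < N$ and the
step from $t_n$ is external. By Lemma~\ref{lem:external} at most $\mu(t)$ of
these events occur. For $n < N$ the term $t_n$ has an external redex, which
is enabled for both strategies. So Lemma~\ref{lem:wait} applies with
$\gamma_n = w(0)/W_n$. It shows that with probability at least $1 - \delta$,
\begin{equation}
\label{eq:time}
w(0)\,T_n \le 2\mu(t) + 2\ln(1/\delta) \quad\text{for all } n. \tag{$*$}
\end{equation}
Hence $(T_n)$ is almost surely bounded. By Proposition~\ref{prop:diverge}
the reduction is almost surely finite, and then it ends in the unique normal
form of $t$.
\end{proof}

\section{Necessity}
\label{sec:nec}

In this section we show that (2) and (3) both fail if the series in (1)
converges. A single orthogonal TRS $R_0$ works for all weights:
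\[
\begin{array}{rcl@{\qquad}rcl@{\qquad}rcl}
\fs{wait}(\fs{a}) & \to & \fs{a} &
\fs{e} & \to & \fs{g}(\fs{a},\fs{e}) &
\fs{c} & \to & \fs{g}(\fs{c},\fs{c}) \\
\fs{drop}(\fs{a},y) & \to & \fs{a} &
\fs{h}(x) & \to & \fs{h}(\fs{h}(x)) &
\fs{f}(x,y) & \to & \fs{f}(\fs{f}(x,y),\fs{f}(x,y)).
\end{array}
\]
The rules in the last column are for use in Section~\ref{sec:count}.

\begin{proof}[Proof of (2) $\Rightarrow$ (1) and (3) $\Rightarrow$ (1) of
Theorem~\ref{thm:main}]
Assume $\sum_d 1/H(d) < \infty$. Consider
$t = \fs{drop}(\fs{wait}(\fs{a}),u)$, where $u = \fs{e}$ for the outermost
strategy and $u = \fs{h}(\fs{a})$ for the full strategy. This term has the
normal form $\fs{a}$. Suppose that the first $n$ steps are all in the second
argument, and let $U_n$ be the total weight of the enabled positions in that
argument after these steps.

For the outermost strategy the argument contains one redex, at depth $n+1$.
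So $U_n = H(n+1)$. For the full strategy the argument is
$\fs{h}^{n+1}(\fs{a})$, so $U_n = w(1) + \cdots + w(n+1)$, and
$U_{2j-1} \ge U_{2j-2} \ge j\,w(j) = H(j)$ for $j \ge 1$. In both cases
$\sum_n 1/U_n < \infty$.

The only other enabled position is $1$. The probability that it is never
chosen is therefore
\[ \prod_{n \ge 0} \Bigl(1 + \frac{w(1)}{U_n}\Bigr)^{-1} > 0. \]
In that event the reduction is infinite and ignores position $1$.
\end{proof}

\section{Counting Random Steps}
\label{sec:count}

Next we compare the length of a uniform reduction with the length $\mu(t)$
of an external one. As in the $\lambda$-calculus~\cite{DV20}, the expected
length may be infinite. In $R_0$, the redex $\fs{wait}(\fs{a})$ of
$\fs{drop}(\fs{wait}(\fs{a}),\fs{c})$ survives $n$ uniform steps with
probability $\frac12 \cdot \frac23 \cdots \frac{n}{n+1} = \frac{1}{n+1}$.
We therefore give bounds that hold with high probability.

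\begin{theorem}
\label{thm:upper}
For every finite orthogonal TRS there is a constant $C$ with the following
property. Let $t$ have a normal form, let $k \ge 1$, and put
$K = |t| + \mu(t) + k$. Then with probability at least $1 - 2^{-k}$ the
length of the uniform reduction of $t$ is at most $2^{CK}$ for the outermost
strategy, and at most $2^{2^{CK}}$ for the full strategy.
\end{theorem}

\begin{proof}
Put $\delta = 2^{-k-1}$. If the positions of $t$ are listed by increasing
depth, then the $j$-th has depth less than $j$, so $V(t) \le 2^{|t|}$. By
Ville's Inequality, $A \le |t| + k + 2 \le 2K$ with probability at least
$1-\delta$. By~\eqref{eq:time}, with probability at least $1-\delta$ we have
$T_n \le 2\mu(t) + 2(k+1) \le 2K$ for all $n$. Assume that both events
occur.

For the outermost strategy $H = 1$, so Lemma~\ref{lem:growth} gives
$y_n \le A + \kappa T_n \le 2(1+\kappa)K$. For the full strategy
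$H(\lfloor y \rfloor) \le y$, so it gives $\ln(y_n/A) \le \kappa T_n$, and
hence $y_n \le 2Ke^{2\kappa K}$. Let $y$ be the respective bound. Then
$W_n \le |t_n| \le 2^{y}$ for all $n < N$, so every step increases $T_n$ by
at least $2^{-y}$. Therefore $N \le 2K \cdot 2^{y}$.
\end{proof}

Both bounds are optimal up to the constant $C$. To show this, we use the
terms $\fs{drop}(\fs{wait}^m(\fs{a}),u)$ of $R_0$ with $u = \fs{c}$ or
$u = \fs{f}(\fs{a},\fs{a})$. They have size at most $m+5$, and reach their
normal form in $m+1$ external steps.

Uniform rewriting of $\fs{f}(\fs{a},\fs{a})$ is a variant of a tree-doubling
process that Bj\"ornberg and Mailler~\cite{BM25} attribute to Bodini. We
claim no novelty for the superlinear growth of that process. What we need is
an estimate for the reciprocal of its size, which we prove directly.

\begin{proposition}
\label{prop:lower}
There is $\alpha > 0$ such that, for all sufficiently large $m$, each of the
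following holds in $R_0$ with probability at least $1/2$.
\begin{enumerate}
\item[(a)] The uniform outermost reduction of
$\fs{drop}(\fs{wait}^m(\fs{a}),\fs{c})$ has at least $2^{\alpha m}$ steps.
\item[(b)] The uniform full reduction of
$\fs{drop}(\fs{wait}^m(\fs{a}),\fs{f}(\fs{a},\fs{a}))$ has at least
$2^{2^{\alpha m}}$ steps.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u_0 \to u_1 \to \cdots$ be the uniform reduction of the second argument
on its own, and let $r_j$ be the number of enabled positions of $u_j$. Given
this reduction, let $X_0, X_1, \ldots$ be independent with
$\PP(X_j = x) = r_j/(r_j+1)^{x+1}$ for $x \ge 0$, so that $X_j$ has
conditional mean $1/r_j$.

As long as the first argument of $\fs{drop}$ differs from $\fs{a}$, it
contains exactly one redex, and the root is not a redex. Until then, the
reduction of the whole term is thus distributed as follows: $X_0$ steps in
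the first argument, the step $u_0 \to u_1$, then $X_1$ steps in the first
argument, and so on. If $X_0 + \cdots + X_{n-1} < m$, then $N \ge n$. By
Markov's inequality,
\begin{equation}
\label{eq:lower}
\PP(N < n) \le \frac1m \sum_{j<n} \EE[1/r_j]. \tag{$**$}
\end{equation}
In (a) we have $r_j = j+1$, so the sum is at most $1 + \ln n$, and the claim
follows.

For (b) it suffices to show that the sum is $O(\ln\ln n)$. Here $u_i$ is a
binary tree in which every inner node is a redex. Let $L_i$ be its number of
leaves, so $r_i = L_i - 1 \ge L_i/2$. The increment
$\Delta_i = L_{i+1} - L_i$ is the number of leaves of the contracted redex.
In particular $L_i \ge 2i+2$.

Let $1 \le k \le L_i/2$, and let $\nu$ be the number of nodes of $u_i$ whose
subtree has more than $k$ leaves. These are inner nodes, and they form a
prefix-closed set containing the root. Removing them leaves $\nu+1$ subtrees
with at most $k$ leaves each. So $\nu \ge L_i/k - 1 \ge L_i/(2k)$, and
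\[ \PP(\Delta_i > k \mid u_0,\ldots,u_i) \ge \frac{1}{2k}. \]
Now let $j \ge 2$ and $j \le i < 2j$. Summing over $1 \le k < j$ shows that
$\min(\Delta_i,j)$ has conditional mean at least $\frac12 \ln j$. Using
$e^{-x} \le 1 - x/2$ for $0 \le x \le 1$, we obtain
\[
\EE[e^{-\Delta_i/j} \mid u_0,\ldots,u_i]
\le 1 - \frac{\ln j}{4j} \le j^{-1/(4j)}.
\]
Combining these $j$ steps gives $\EE[e^{-L_{2j}/j}] \le j^{-1/4}$. By
Markov's inequality, $\PP(L_{2j} \le \frac18 j\ln j) \le j^{-1/8}$. Since
always $L_{2j} \ge j$,
\[
\EE[1/L_{2j+1}] \le \EE[1/L_{2j}] \le \frac{8}{j \ln j} + j^{-9/8}.
\]
Summing over $j$ shows that the sum in~\eqref{eq:lower} is $O(\ln\ln n)$.
\end{proof}

The doubly exponential delay also occurs in a stream specification for which
all ground stream terms are productive. Take the data rule
$\fs{wait}(0) \to 0$ and the stream rules
\[
\fs{drop}(0,\sigma) \to 0:\sigma, \qquad
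\fs{z} \to 0:\fs{z}, \qquad
\fs{f}(\sigma,\tau) \to 0:\fs{f}(\fs{f}(\sigma,\tau),\fs{f}(\sigma,\tau)).
\]
The first element of $\fs{drop}(\fs{wait}^m(0),\fs{f}(\fs{z},\fs{z}))$ can be
produced in $m+1$ steps. In its uniform full reduction, omit the steps on
$\fs{z}$ and erase all prefixes `$0:$'. Until the root becomes a redex, this
gives the process from (b). So for large $m$, with probability at least
$1/2$, the first element takes at least $2^{2^{\alpha m}}$ steps.

\section{Random Reduction in the Lambda Calculus}
\label{sec:lambda}

Combinatory logic is a finite orthogonal TRS, so its uniform reductions
normalize almost surely. In this section we show that this does not carry
over to $\beta$-reduction. Lemma~\ref{lem:step} has no counterpart there,
because a term can build abstractions that make more and more copies of
their argument in a single step.

The two parts of an application have positions $1$ and $2$, and the body of
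an abstraction has position $1$. The position of a $\beta$-redex is that of
its application node. With these conventions Definitions~\ref{def:random}
and~\ref{def:balanced} apply to $\lambda$-terms. The uniform full reduction
is the uniform strategy of~\cite{DV20}.

\begin{theorem}
\label{thm:lambda}
For every $\delta > 0$ there is a $\lambda$-term that reduces to normal form
in two steps, but whose uniform reduction, for either strategy, is infinite
and not balanced with probability at least $1 - \delta$.
\end{theorem}

\begin{proof}
Fix a free variable $y$. Define $G_0[Z] = Z$ and
$G_{n+1}[Z] = y\;G_n[Z]\;G_n[Z]$. The context $G_n$ has $2^n$ holes, and
$G_n[y\,Z\,Z] = G_{n+1}[Z]$ by induction. Let
\begin{align*}
D_n &= \lambda x.\,G_n[x], &
F &= \lambda v.\lambda d.\; d\,\bigl(v\,v\,(\lambda x.\,d\,(y\,x\,x))\bigr),\\
X_n &= F\,F\,\bigl(\lambda x.\,D_n\,(y\,x\,x)\bigr), &
P_n &= (\lambda x.x)\,(\lambda z.y)\;G_n[X_n].
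\end{align*}
The term $P_n$ reduces to $y$ in two steps. The terms $D_n$ and $F$ are
normal forms, and there is the outermost reduction
\begin{equation}
\label{eq:cycle}
\begin{array}{rcl}
X_n & \to_{2.1} & F\,F\,D_{n+1} \\
& \to_{1} & \bigl(\lambda d.\,d\,(F\,F\,(\lambda x.\,d\,(y\,x\,x)))\bigr)\,D_{n+1} \\
& \to_{\epsilon} & D_{n+1}\,X_{n+1} \\
& \to_{\epsilon} & G_{n+1}[X_{n+1}].
\end{array}
\tag{$\dagger$}
\end{equation}
All redexes of the first four terms in~\eqref{eq:cycle} are at positions in
the five-element set
$Q = \{\epsilon,\ 1,\ 2.1,\ 2.2.1,\ 1.1.2.1\}$, which does not depend on $n$.

We realize the uniform reduction of $P_n$, for $n \ge 1$, in continuous
time. Give every position in $\{1,2\}^*$ a clock that rings according to a
Poisson process of rate $1$, independently of the other clocks. Whenever the
clock of a currently enabled position rings, contract the redex there. By
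the strong Markov property the resulting sequence of steps is the uniform
reduction. We show that with high probability infinitely many steps take
place before the clock at position $1$ rings. As is usual for explosive
branching processes, we do so by following the fastest copy in each
generation.

We define stopping times $s_j$ and positions $q_j$, for $j \ge n$, in terms
of the clocks alone. Let $s_n = 0$ and $q_n = 2$. In stage $j$ consider the
$2^j$ positions $p = q_j.r$, where $r$ is the position of a hole of $G_j$.
Call $p$ \emph{fast} if the first four rings after $s_j$ of the clocks in
$p.Q$ are those of $p.2.1$, $p.1$, $p$ and $p$, in this order, and the
fourth is no later than $s_j + j^{-2}$. If no $p$ is fast, the stage
\emph{fails} and the construction stops. Otherwise let $q_{j+1}$ be the fast
position whose fourth ring comes first, and let $s_{j+1}$ be the time of
that ring.

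In an interval of length $\theta = j^{-2}$, five clocks produce exactly a
prescribed sequence of four rings with probability
$e^{-5\theta}\theta^4/24 \ge j^{-8}/4000$. The sets $p.Q$ are pairwise
disjoint. So, given the past up to time $s_j$, stage $j$ fails with
probability at most $\exp(-2^j j^{-8}/4000)$. Put
$\Theta_n = \sum_{j \ge n} j^{-2}$. With probability at least
\[ 1 - \Theta_n - \sum_{j \ge n} \exp(-2^j j^{-8}/4000) \]
no stage fails and the clock at position $1$ does not ring up to time
$\Theta_n$. This bound tends to $1$ as $n \to \infty$.

Assume that this event occurs. We claim that infinitely many steps are made
by time $\Theta_n$. Suppose not, so that the current term is defined at all
times up to $\Theta_n$. It has the shape $(\lambda x.x)(\lambda z.y)\,Z$
throughout, and its root is not a redex. We show by induction on $j$ that at
time $s_j$ the subterm at $q_j$ is $G_j[X_j]$, and every position strictly
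between $\epsilon$ and $q_j$ carries a term of the shape $y\,Z$ or
$y\,Z\,Z'$.

This is clear for $j = n$. If it holds for $j$, then the positions strictly
between $\epsilon$ and $p = q_{j+1}$ also carry terms of these shapes. Such
terms are not redexes, and keep their shape when they are rewritten. So
there is no redex above $p$ from time $s_j$ up to time $\Theta_n$, and the
copy of $X_j$ at $p$ evolves as it would on its own. Since $p$ is fast, and
by the choice of $Q$, this copy performs exactly the four steps
of~\eqref{eq:cycle} between $s_j$ and $s_{j+1}$. These are enabled for both
strategies, and yield $G_{j+1}[X_{j+1}]$. This completes the induction. As
all $s_j$ are at most $\Theta_n$, we have found infinitely many steps by
time $\Theta_n$, a contradiction.

So the reduction is infinite, and all its steps are made by time $\Theta_n$.
None of them is at position $1$ or $\epsilon$, so position $1$ is ignored.
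Taking $n$ large enough proves the theorem.
\end{proof}

\section{Conclusions}

For finite first-order TRSs a uniformly random choice of redex gives
balancedness with probability one, whether the choice is among the outermost
redexes or among all of them. So for finite stream specifications the
restrictions on data rules and branching symbols, needed in~\cite{ZR09} to
make every outermost reduction balanced, disappear once a set of reductions
of probability zero is disregarded. The two strategies differ in how much
preference for deep redexes they tolerate, and by one exponential in their
worst-case cost on orthogonal systems. Both differences come from the fact
that a path contains at most one outermost redex, but may contain a redex at
every position.

Corollary~\ref{cor:streams} expresses productivity as almost-sure
termination of a Markov chain, without any fairness condition. We have not
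investigated whether this helps in proving productivity automatically. For
the $\lambda$-calculus, Theorem~\ref{thm:lambda} shows that constant weights
do not suffice. It remains open how fast the weight has to decrease with the
depth to make random $\beta$-reduction normalize almost surely.

\begin{thebibliography}{99}

\bibitem{ADY18}
M.~Avanzini, U.~Dal Lago and A.~Yamada.
On probabilistic term rewriting.
In \emph{FLOPS 2018}. arXiv:1802.09774.

\bibitem{BM25}
J.~E. Bj\"ornberg and C.~Mailler.
A random recursive tree model with doubling events.
arXiv:2501.18466, 2025.

\bibitem{DV20}
U.~Dal Lago and G.~Vanoni.
On randomised strategies in the $\lambda$-calculus.
\emph{Theoretical Computer Science} 813, 2020. arXiv:1805.03934.

\bibitem{EGH09}
J.~Endrullis, C.~Grabmayer and D.~Hendriks.
Complexity of Fractran and productivity.
In \emph{CADE 2009}. arXiv:0903.4366.

\bibitem{HL91}
G.~Huet and J.-J. L\'evy.
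Computations in orthogonal rewriting systems, I.
In \emph{Computational Logic: Essays in Honor of Alan Robinson}.
MIT Press, 1991.

\bibitem{J09}
M.~Jaeger.
On fairness and randomness.
\emph{Information and Computation} 207, 2009.

\bibitem{OD77}
M.~J. O'Donnell.
\emph{Computing in Systems Described by Equations}.
LNCS 58, Springer, 1977.

\bibitem{vO07}
V.~van Oostrom.
Random descent.
In \emph{RTA 2007}.

\bibitem{vOT16}
V.~van Oostrom and Y.~Toyama.
Normalisation by random descent.
In \emph{FSCD 2016}.

\bibitem{R11}
M.~Raffelsieper.
Productivity of non-orthogonal term rewrite systems.
In \emph{WRS 2011}. arXiv:1204.5544.

\bibitem{Terese}
Terese.
\emph{Term Rewriting Systems}.
Cambridge University Press, 2003.

\bibitem{ZR09}
H.~Zantema and M.~Raffelsieper.
Stream productivity by outermost termination.
In \emph{WRS 2009}, EPTCS 15, 2010. arXiv:1001.4381.

\end{thebibliography}

\end{document}
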